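# Near-Optimal Fair Allocation in a Volatile Marketplace, Given a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform divides a random stream of perishable, divisible goods among $J$ budgeted customers with linear utilities. Its fairest online policy solves a dynamic program whose state includes the entire history of supply. We show that this program has a polynomial-time approximation scheme whenever the platform can simulate the future conditional on the past. With $I$ types of goods and $T$ periods, our policy runs in time $(IT)^3J^{O(1/\varepsilon)}$ and is $(1+\varepsilon)$-proportionally fair, in expectation, against every online policy. The only condition on supply is that each customer values something that arrives. Values, volatility and correlations are unrestricted. For reflected Gaussian supply with any known variance profile, the same simulator access yields a $1-\varepsilon$ fraction of the best expected Nash welfare attainable online, in polynomial time for fixed $\varepsilon$. Finally, we let price-taking customers maximize expected log-utility under budgets that must hold on every sample path. For any such supply process with finitely many paths, an equilibrium exists, and the worst-case fairness loss of equilibria against the best online policy is exactly $e$.

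## 1 Introduction

Advertising platforms, cloud providers and food banks must hand out goods before knowing what else will arrive. Bateni et al. [2018, 2022] model this as a Fisher market with volatile supply. They pose the problem of finding the fairest online policy, and set it aside for two reasons: it requires a model of supply, and even with a model it suffers from the curse of dimensionality. They analyze instead a forecast-free heuristic that repeatedly solves the program of Eisenberg and Gale [1959]. It attains $0.64$ of the optimum for reflected Gaussian supply with concave variance.

Outside such families the heuristic can be very unfair. Suppose budgets are equal, $T=J$, and the only good of period $t$ is worth $1$ to customer $t$ and a tiny positive amount to the others. The heuristic splits every good evenly and loses a factor close to $J$.

In this paper we remove the second obstacle for proportional fairness: a model of supply that can be sampled is enough.

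**Offline versus online benchmarks.** Most later work compares with the offline optimum. On adversarial inputs the loss is linear in $J$, and becomes logarithmic under predictions or bounds on values [Azar et al., 2010, Banerjee et al., 2022, Huang et al., 2023, 2025]. Vanishing regret is possible over long horizons under independence or near-stationarity [Gao et al., 2021, Yang et al., 2024, 2026]. For a general process the offline optimum is out of reach even when the law is known (see Section 6). We therefore compare with the best online policy, as Papadimitriou et al. [2021] and Oliveira et al. [2026] do for utilitarian objectives with independent arrivals.

**Optimization with a simulator.** Cetin et al. [2025] and Zhang and Jaillet [2025] handle general correlations by running a gradient method on the scenario tree and evaluating only the coordinates they need. We use their access model and this recursive viewpoint. Their guarantees have additive error $\varepsilon T$, at a cost exponential in $\mathrm{poly}(1/\varepsilon)$, under normalization and sparsity or Lipschitz assumptions. Fairness calls for a multiplicative guarantee. A customer's whole utility may come from one period, and her expected marginal utility may be dominated by a rare future in which she receives little.

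**Market equilibrium.** In a static Fisher market, the proportionally fair allocation is also what customers buy at market-clearing prices. Under uncertainty, a customer with a hard budget must save for futures that may never occur, as in the pure currency economy of Lucas [1980]. Fairness and equilibrium then differ, and we determine by how much.

### 1.1 Main Contributions

Time is discrete, goods are divisible, utilities are linear, and on every path each customer values some arriving good.

1. **An approximation scheme for proportional fairness (Theorem 5).** Given a conditional simulator, we compute in time $(IT)^3J^{O(1/\varepsilon)}$ a policy whose utilities $\hat U_j$ satisfy
$$\mathsf E\Big[\sum_j w_j\,U_j^\pi/\hat U_j\Big]\le 1+\varepsilon\quad\text{for every online policy }\pi,$$
where $w_j$ is customer $j$'s share of the total budget. We know of no earlier polynomial-time constant-factor guarantee for general supply.

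2. **Near-optimal expected Nash welfare (Theorem 6, Corollary 7).** For the objective of Bateni et al., we obtain $1-\varepsilon$ of the online optimum on reflected Gaussian supply, with no condition on the variance profile. This needs a simulator and the second moments of supply, and takes polynomial time for fixed $\varepsilon$. For general supply with a second-moment bound, we obtain only quasi-polynomial time for this objective.

3. **The exact cost of hard budgets (Theorem 9).** With finitely many paths and price-taking customers who maximize expected log-utility, an equilibrium exists. Every equilibrium is within a factor $e$ of every online policy, and $e$ cannot be improved.

Our scheme is a variant of proportional response [Zhang, 2011, Birnbaum et al., 2011] in which goods are reallocated through contests among three customers. It needs $O(\varepsilon^{-1}\ln J)$ rounds, whatever the process. One round can be sampled exactly from a constant expected number of samples of the preceding round.

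Recursive exact sampling through rejection and Bernoulli factories [Keane and O'Brien, 1994] is used by Cohen and Roghani [2026] for local computation of bipartite matchings with $\Delta^{O(1/\varepsilon)}$ queries. That is the closest work in technique. Here the sampler must also reweight future scenarios by a customer's marginal utility, and the convergence argument must be free of any scale.

## 2 Model

There are $J\ge2$ customers, $I$ good types and $T$ periods. Budgets are normalized to $w_j>0$ with $\sum_jw_j=1$. Customer $j$ has utility $u_{ij}\ge0$ per unit of type $i$.

**Resource dynamics.** A path $\omega=(\omega_1,\dots,\omega_T)$ is drawn from an arbitrary law, unaffected by the platform's decisions. In period $t$ the platform sees the history $\omega^t=(\omega_1,\dots,\omega_t)$, which determines the supplies $\Lambda_{i,t}\ge0$.

A *lot* is a triple $a=(i,t,\omega^t)$, and its value to customer $j$ is $v_j(a)=u_{ij}\Lambda_{i,t}$. Let $\mathcal L(\omega)$ be the set of $N=IT$ lots along $\omega$. We write $\mathsf P_a$ and $\mathsf E_a$ for the law and expectation conditional on the history in $a$. We assume throughout that
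$$V_j(\omega)\triangleq\sum_{a\in\mathcal L(\omega)}v_j(a)>0\qquad\text{for all } j,\omega,$$
after discarding a null set if necessary.

**Definition 1** *A* simulator *takes a history and a random seed, and returns a path drawn conditionally on that history, together with its supplies.*

Running time counts simulator calls, uniform random draws and operations on real numbers. All functions are measurable.

**Allocation policies.** A *plan* for customer $j$ is a function $y_j(a)\ge0$ of the lot, and gives utility
$$U^y_j(\omega)=\sum_{a\in\mathcal L(\omega)}v_j(a)y_j(a).$$
A *policy* is a profile of plans with $\sum_jy_j(a)\le1$ for every lot. Since supply is exogenous, every deterministic non-anticipating rule has this form. We denote the set of policies by $\Pi$. A randomized policy also depends on a seed independent of $\omega$, and expectations include that seed.

### 2.1 Fair Allocations

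Let $F(\boldsymbol U)=\prod_jU_j^{w_j}$ be the Nash welfare. We call a policy with utilities $\boldsymbol U$ *$\alpha$-proportionally fair* if
$$\mathsf E\Big[\sum_jw_j\frac{U_j^\pi}{U_j}\Big]\le\alpha\qquad\text{for all }\pi\in\Pi. \tag{1}$$
For deterministic supply and $\alpha=1$, this is the usual definition. By the AM–GM and Jensen inequalities, (1) implies
$$\mathsf E\Big[\frac{F(\boldsymbol U^\pi)}{F(\boldsymbol U)}\Big]\le\alpha\qquad\text{and}\qquad \mathsf E\Big[\sum_jw_j\ln\frac{U_j^\pi}{U_j}\Big]\le\ln\alpha. \tag{2}$$
Such a policy therefore solves the stochastic Eisenberg–Gale program to within $\ln\alpha$.

Section 5 treats the related objective $\mathrm{FAIR}^\pi=\mathsf E[F(\boldsymbol U^\pi)]$, with $\mathrm{FAIR}^*=\sup_{\pi\in\Pi}\mathrm{FAIR}^\pi$. To serve both objectives, we carry a weight $D(\omega)\in[0,1]$ on paths. For proportional fairness, $D\equiv1$.

## 3 Benchmark: A Scheme with Exact Conditional Expectations

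We first suppose that conditional expectations are free. Fix $\eta\in(0,1/8]$ and $\zeta\in(0,1]$, and set
$$\delta=\zeta/N,\qquad K=\lceil 3\ln J/(2\eta)\rceil .$$

For a policy $x$ whose shares are bounded away from zero, define the marginal value of lot $a$ to customer $j$ as
$$m_j^x(a)=\mathsf E_a\big[w_jD\,v_j(a)/U_j^x\big].$$
This is finite because $v_j(a)/U_j^x\le1/x_j(a)$. Conditioning on each lot's history shows that, for any plan $y_j$,
$$\mathsf E\sum_{a\in\mathcal L(\omega)}y_j(a)m_j^x(a)=w_j\,\mathsf E\big[D\,U_j^y/U_j^x\big]. \tag{3}$$

Start from $x^0_j(a)=1/J$. Given $x^k$, with utilities $U^k_j$, define bids and prices by
$$b_j^k(a)=\delta+m_j^{x^k}(a),\qquad p^k(a)=\sum_jx_j^k(a)b_j^k(a).$$

A *contest* has three seats, and each seat wins with probability proportional to its occupant's bid. A customer may occupy several seats. If $j$ takes one seat and the other two are filled independently from $x^k(a)$, her seat wins with probability
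$$\theta_j^k(a)=\sum_{j',j''}x^k_{j'}(a)\,x^k_{j''}(a)\,\frac{b_j^k(a)}{b_j^k(a)+b_{j'}^k(a)+b_{j''}^k(a)}.$$
The update reassigns half of each lot through contests:
$$x_j^{k+1}(a)=x_j^k(a)\,\frac{1+3\theta_j^k(a)}2. \tag{4}$$
By symmetry of the seats, $\sum_jx_j^k(a)\theta_j^k(a)=1/3$. Hence $x^{k+1}(a)$ is a probability vector, and each share changes by a factor in $[1/2,2]$.

Let $\bar x$, $\bar p$ and $\bar U_j$ be the averages of $x^k$, $p^k$ and $U_j^k$ over $k=0,\dots,K-1$.

**Lemma 2** *We have $\mathsf E\sum_{a\in\mathcal L(\omega)}\bar p(a)=\mathsf E[D]+\zeta$. Moreover, for every lot $a$ and customer $j$,*
$$(1-\eta)^2\,m_j^{\bar x}(a)\le\bar p(a).$$

*Proof.* For the first claim, apply (3) with $y=x=x^k$, sum over $j$, add $N\delta$, and average over $k$.

For the second, fix $a$ and $j$ and drop them from the notation. Put $z_k=\sqrt{p^k/b^k}$. The two opposing bids have expected sum $2p^k$, so Jensen's inequality gives $\theta^k\ge1/(1+2z_k^2)$. Therefore
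$$\frac{x^{k+1}}{x^k}\ge\frac{2+z_k^2}{1+2z_k^2}.$$

We claim that $\varphi(z)=\ln\frac{2+z^2}{1+2z^2}-\frac23(1-z)$ is nonnegative for $z\ge0$. Its derivative is
$$\varphi'(z)=\frac{2(z-1)(2z^3+2z^2+7z-2)}{3(2+z^2)(1+2z^2)}.$$
The cubic is increasing and has its root in $(0,1)$. So $\varphi$ first increases, then decreases until $z=1$, and then increases. The claim follows from $\varphi(0)=\ln2-2/3>0$ and $\varphi(1)=0$.

Since $x^K/x^0\le J$, we get $\frac23\sum_{k<K}(1-z_k)\le\ln J$. The average of the $z_k$ is thus at least $1-\eta$, and Cauchy–Schwarz gives
$$(1-\eta)^2\le\bar p\cdot\frac1K\sum_{k<K}\frac1{b^k}. \tag{5}$$

Write $Z=w_jDv_j(a)$ and $\bar m=m_j^{\bar x}(a)=\mathsf E_a[Z/\bar U]$. We may assume $\bar m>0$. By Cauchy–Schwarz again,
$$\bar m^2\le \mathsf E_a[Z/U^k]\;\mathsf E_a[ZU^k/\bar U^2]\le b^k\,\mathsf E_a[ZU^k/\bar U^2].$$
Divide by $b^k$ and average over $k$. The right side becomes $\bar m$, so $\frac1K\sum_k1/b^k\le1/\bar m$. Substituting in (5) completes the proof. ∎

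## 4 Sampling Policy for the Online Problem

Round $k$ of (4) involves $k$ nested conditional expectations. Estimating each with polynomially many samples would take superpolynomial time. Our policy samples the outcomes of contests without ever computing a bid, using three routines at each level $k$:

- $\mathrm{Customer}_k(a)$ returns $j$ with probability $x_j^k(a)$.
- $\mathrm{Lot}_k(j,\omega)$ returns $a\in\mathcal L(\omega)$ with probability $v_j(a)x_j^k(a)/U_j^k(\omega)$.
- $\mathrm{Contest}_k(a;j_1,j_2,j_3)$ returns a seat $s\in\{1,2,3\}$ together with either a path or a blank symbol $\bot$. Its law is proportional to the measure
$$\mu^k(s,\bot)=\delta,\qquad \mu^k(s,d\omega)=\frac{w_{j_s}D(\omega)v_{j_s}(a)}{U^k_{j_s}(\omega)}\,\mathsf P_a(d\omega).$$

Seat $s$ has total mass $b_{j_s}^k(a)$, so the last routine runs a contest. It also returns a future that accounts for the winner's bid. The next level will only need to examine the winner's utility in that one future.

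Call a *step* one simulator call, one evaluation of $D$, or $O(NJ)$ other operations.

**Lemma 3** *All three routines can be implemented exactly at level $k$ in $O(52^kJ/\delta)$ expected steps, uniformly over their arguments.*

*Proof.* At level $0$, the first two distributions are explicit. For $\mathrm{Contest}_0$, repeat the following trial until it accepts. Choose $s$ uniformly and toss a fair coin.

- On heads, accept $(s,\bot)$ with probability $\delta/J$.
- On tails, draw $\omega\sim\mathsf P_a$ and accept $(s,\omega)$ with probability $w_{j_s}D(\omega)v_{j_s}(a)/V_{j_s}(\omega)\le1$.

Since $U_j^0=V_j/J$, the accepted outcome of one trial has measure $\mu^0/(6J)$. Its mass is at least $\delta/(2J)$, so the expected number of trials is at most $2J/\delta$.

Suppose the routines exist at level $k$. We can toss a coin of bias $\theta_j^k(a)$ with three calls: draw two opponents and run a contest. By first drawing $a$ from $\mathrm{Lot}_k(j,\omega)$, we can toss with four calls a coin of bias
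$$\Theta_j^k(\omega)=\sum_{a\in\mathcal L(\omega)}\frac{v_j(a)x_j^k(a)}{U_j^k(\omega)}\,\theta_j^k(a).$$
By (4),
$$U_j^{k+1}(\omega)=U_j^k(\omega)\,\frac{1+3\Theta_j^k(\omega)}2. \tag{6}$$
We now build level $k+1$, using fresh randomness in every call.

*Customer.* With probability $1/2$, return $\mathrm{Customer}_k(a)$. Otherwise draw three customers, run their contest, and return the winner. The winner is $j$ with probability $3x_j^k(a)\theta_j^k(a)$, so the output has law (4). This takes at most four calls.

*Lot.* Propose $a$ from $\mathrm{Lot}_k(j,\omega)$. Accept outright with probability $1/4$, and otherwise accept if a $\theta_j^k(a)$-coin shows heads. Repeat until acceptance. The acceptance probability is $(1+3\theta_j^k(a))/4$, which is at least $1/4$ and proportional to $x_j^{k+1}(a)/x_j^k(a)$. The output is therefore exact, and takes at most $16$ calls in expectation.

*Contest.* Propose from $\mathrm{Contest}_k$. By (6), the density of $\mu^{k+1}$ with respect to $\mu^k$ is $1$ at $(s,\bot)$ and $2/(1+3\Theta)$ at $(s,\omega)$, where $\Theta=\Theta^k_{j_s}(\omega)$. We accept with probability half this density, which is at least $1/4$, and repeat until acceptance.

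At $(s,\bot)$ this requires only a fair coin. At $(s,\omega)$ we run a Bernoulli race [cf. Dughmi et al., 2017]. With probability $1/4$, accept. Otherwise toss a $\Theta$-coin, reject on heads, and restart the race on tails. The race accepts with probability
$$\frac{1/4}{1/4+3\Theta/4}=\frac1{1+3\Theta},$$
and uses at most three tosses in expectation. A proposal thus costs at most $1+3\cdot4=13$ expected calls, and the routine at most $52$.

Whether a call is made, and with which arguments, is decided before its randomness is drawn. The worst-case expected costs therefore satisfy $c_{k+1}\le52c_k+O(1)$, with $c_0=O(J/\delta)$. ∎

**The policy.** When lot $a$ arrives, the platform proceeds as follows.

1. Draw $R=\lceil J/\eta\rceil$ independent customers from $\bar x(a)$. Each draw chooses $k<K$ uniformly and calls $\mathrm{Customer}_k(a)$.
2. If customer $j$ was drawn $n_j$ times, allocate to her the share $\hat x_j(a)=(n_j+1)/(R+J)$. This is Laplace's add-one rule.
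3. If the draws exceed $J/\eta$ times the bound on their expected total number of steps from Lemma 3, abandon them and allocate $\hat x_j(a)=1/J$.

Let $\hat U_j$ be the resulting utilities. The analysis needs no independence between lots, so one seed may be reused for all of them. Once that seed is fixed, $\hat x$ is a deterministic policy that can be evaluated at any lot.

### 4.1 Performance Analysis of the Sampling Policy

Put $\rho=(1+2\eta)/(1-\eta)^2$.

**Proposition 4** *The policy uses $O(NJ^{3+6/\eta}/(\eta^2\zeta))$ steps per lot in the worst case. For every customer $j$ and plan $y_j$,*
$$w_j\,\mathsf E\big[D\,U_j^y/\hat U_j\big]\le\rho\;\mathsf E\sum_{a\in\mathcal L(\omega)}\bar p(a)y_j(a). \tag{7}$$
*Consequently, for every $\pi\in\Pi$,*
$$\mathsf E\Big[D\sum_jw_jU_j^\pi/\hat U_j\Big]\le\rho\,(\mathsf E[D]+\zeta). \tag{8}$$

*Proof.* The time limit is $(J/\eta)\cdot R\cdot O(52^KJN/\zeta)$ steps, and $52^K\le52J^{6/\eta}$.

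Fix a lot. Without the time limit, $n_j$ is binomial with parameters $R$ and $\bar x_j$, so
$$\mathsf E\frac1{n_j+1}=\frac{1-(1-\bar x_j)^{R+1}}{(R+1)\bar x_j}\le\frac1{(R+1)\bar x_j}.$$
By Markov's inequality, the limit is exceeded with probability at most $\eta/J$, and in that event $\bar x_j/\hat x_j\le J$. Hence
$$\mathsf E[\bar x_j/\hat x_j]\le\frac{R+J}{R+1}+\eta\le1+2\eta.$$

Now fix a path. Cauchy–Schwarz gives $\bar U_j^2\le\hat U_j\sum_av_j(a)\bar x_j(a)^2/\hat x_j(a)$. Dividing by $\hat U_j\bar U_j^2$ and averaging over the seed yields
$$\mathsf E[1/\hat U_j\mid\omega]\le(1+2\eta)/\bar U_j.$$
Combining this with (3) for $x=\bar x$ and with Lemma 2 proves (7). Summing over $j$ proves (8). ∎

**Theorem 5** *Let $\varepsilon\in(0,1]$. Given a simulator for any supply process of Section 2, there is a randomized online policy with the following properties.*

1. *It is $(1+\varepsilon)$-proportionally fair.*
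2. *There are prices $p(a)\ge0$ with $\mathsf E\sum_{a\in\mathcal L(\omega)}p(a)=1$ such that, for every customer $j$, every plan of expected cost at most $w_j$ satisfies $\mathsf E[U_j^y/\hat U_j]\le1+\varepsilon$.*
3. *Over the whole horizon it uses at most $(IT)^2J^{O(1/\varepsilon)}$ simulator calls and $(IT)^3J^{O(1/\varepsilon)}$ other operations.*

*Proof.* Take $D\equiv1$ and $\eta=\zeta=\varepsilon/8$. The quantity $\rho(1+\eta)$ is convex in $\eta$, equals $1$ at $\eta=0$, and equals $90/49<2$ at $\eta=1/8$. It is therefore at most $1+8\eta$. Part 1 is (8), and Part 2 is (7) with $p=\bar p/(1+\eta)$. Part 3 follows by summing the step bound over $N$ lots, since $\varepsilon^{-3}=J^{O(1/\varepsilon)}$. ∎

Three aspects of this result deserve comment.

1. *No dependence on volatility.* Neither the guarantee nor the number of operations involves the range of values, the probability of any scenario, or the number of states.

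2. *Misspecification.* Suppose the simulator is exact for a law within total variation distance $\tau$ of the true one, and the policy splits evenly on histories the simulator does not accept. Then under the true law, for every $\pi$,
$$\mathsf E\ln\big(F(\boldsymbol U^\pi)/F(\hat{\boldsymbol U})\big)\le2\varepsilon+2\tau\ln(10J/\varepsilon).$$
To see this, mix $\pi$ with the even split in proportions $1:\varepsilon$, which lowers $\ln F$ by at most $\varepsilon$. Both policies then give every customer at least $\varepsilon/(10J)$ of every lot, so the log-ratio is at most $\ln(10J/\varepsilon)$ in absolute value. Apply (2) under the simulated law and change measure.

3. *Size of the exponent.* The constant in the exponent is large and has not been optimized. The theorem establishes tractability, and we do not claim that the policy is practical as stated.

## 5 Expected Nash Welfare

The objective $\mathrm{FAIR}^\pi$ gives more weight to paths on which welfare is high, and which paths these are depends on the policy. We find the weights by repeated re-solving, using the welfare of each solution as the weight $D$ for the next.

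Let $H(\omega)$ be the largest Nash welfare achievable offline on path $\omega$. Since $\mathsf E[H]$ could be dominated by paths too rare to sample, we impose a second-moment bound.

**Theorem 6** *Suppose the platform has a simulator and knows numbers $M>0$ and $\Gamma\ge1$ such that $\mathsf E[H^2]\le M^2$ and $\mathrm{FAIR}^*\ge M/\Gamma$. For every $\varepsilon\in(0,1]$, a randomized online policy attains expected Nash welfare at least $(1-\varepsilon)\mathrm{FAIR}^*$ in time*
$$\big(IT\,\Gamma J^{1/\varepsilon}\big)^{O(\varepsilon^{-1}\ln(2\Gamma/\varepsilon))}.$$

*Proof.* Set
$$\eta=\frac\varepsilon8,\qquad C=\frac{\Gamma M}\eta,\qquad\zeta=\frac{\eta^2}{2\Gamma^2},\qquad L=\Big\lceil\frac1\eta\ln\frac{3\Gamma^2}\eta\Big\rceil .$$
Let $D^0\equiv1$. Given $D^\ell$, let $\hat x^{\ell+1}$ be the policy of Section 4 with weight $D^\ell$ and a fresh seed. Put
$$D^{\ell+1}=\min\{F(\hat{\boldsymbol U}^{\ell+1})/C,\;1\}>0.$$
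All seeds are drawn at the start and stored. The platform uses the average of $\hat x^1,\dots,\hat x^L$.

Evaluating $D^\ell$ on a path requires $N$ evaluations of $\hat x^\ell$. By Proposition 4, each level multiplies the running time by at most $(N\Gamma)^2J^{O(1/\varepsilon)}$. This gives the time bound.

For the guarantee, choose $\pi\in\Pi$ with $\mathrm{FAIR}^\pi\ge(1-\eta)\mathrm{FAIR}^*$. Let $G=F(\boldsymbol U^\pi)\mathbf 1\{H\le C\}/C$ and $g=\mathsf E[G]$. We have $F(\boldsymbol U^\pi)\le H$ and $\mathsf E[H\mathbf 1\{H>C\}]\le M^2/C\le\eta\,\mathrm{FAIR}^*$. Hence
$$g\ge(1-2\eta)\frac{\mathrm{FAIR}^*}C\ge\frac{3\eta}{4\Gamma^2},\qquad\text{and so}\qquad\zeta\le\eta g. \tag{9}$$

Write $d_\ell=\mathsf E[D^\ell]$. On $\{H\le C\}$ we have $F(\hat{\boldsymbol U}^{\ell+1})=CD^{\ell+1}$. Apply (8) conditionally on the earlier seeds, use AM–GM, and average over those seeds. This gives
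$$\mathsf E\big[G\,D^\ell/D^{\ell+1}\big]\le\rho\,(d_\ell+\zeta).$$
The product of the ratios $D^\ell/D^{\ell+1}$ over $\ell=0,\dots,L$ is $1/D^{L+1}\ge1$. Hölder's inequality therefore yields
$$g^{L+1}\le\prod_{\ell=0}^L\mathsf E\big[G\,D^\ell/D^{\ell+1}\big]\le\prod_{\ell=0}^L\rho\,(d_\ell+\zeta).$$

By (9) and $\rho(1+\zeta)\le2$, we have $\rho(d_0+\zeta)/g\le3\Gamma^2/\eta\le e^{\eta L}$. The other $L$ ratios $\rho(d_\ell+\zeta)/g$ thus have geometric mean, and hence arithmetic mean, at least $e^{-\eta}$. Since $1/\rho\ge1-4\eta$,
$$\frac1L\sum_{\ell=1}^Ld_\ell\ge\frac{e^{-\eta}g}\rho-\zeta\ge(1-6\eta)g.$$
Finally, $F$ is concave and $F(\hat{\boldsymbol U}^\ell)\ge CD^\ell$. The averaged policy therefore has expected Nash welfare at least $C(1-6\eta)g\ge(1-8\eta)\mathrm{FAIR}^*$. ∎

The even split always achieves $H/J$. So if $\mathsf E[H^2]$ is known and is at most $\kappa\,\mathsf E[H]^2$ for a known $\kappa$, we may take $\Gamma=J\sqrt\kappa$. For fixed $\varepsilon$ the time is then quasi-polynomial in $I,J,T,\kappa$. We leave open whether it can be made polynomial. For Gaussian supply, $\Gamma$ is an absolute constant.

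**Corollary 7** *Suppose each $\Lambda_{i,t}$ is the absolute value of a Gaussian variable, with arbitrary means, variances and dependence. Given a simulator and the moments $\mathsf E[\Lambda_{i,t}^2]$, Theorem 6 applies with $\Gamma=6$. For fixed $\varepsilon$, the value $(1-\varepsilon)\mathrm{FAIR}^*$ is thus attainable in time polynomial in $I$, $J$ and $T$.*

*Proof.* Let $r_{i,t}=\mathsf E[\Lambda_{i,t}^2]^{1/2}$ and $r_i=\sum_tr_{i,t}$, ignoring supplies that vanish almost surely. Let $h(\boldsymbol S)$ be the optimal Nash welfare of the static market with supply vector $\boldsymbol S$.

The function $h$ is monotone, concave and homogeneous of degree one. A supergradient $\boldsymbol q\ge0$ at $\boldsymbol r$ therefore satisfies $h(\boldsymbol S)\le\boldsymbol q\cdot\boldsymbol S$, with equality at $\boldsymbol r$. Thus $H\le\sum_{i,t}q_i\Lambda_{i,t}$, and Minkowski's inequality gives $\mathsf E[H^2]^{1/2}\le h(\boldsymbol r)$.

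Next, a Gaussian $X$ with $\mathsf E[X^2]=1$ has density at most $1$ on $[-1/2,1/2]$. This is immediate if its standard deviation is at least $1/2$. Otherwise its mean lies at distance more than $1/3$ from that interval, and the density there is at most $3/\sqrt{2\pi e}<1$. So $|X|$ stochastically dominates a uniform variable on $[0,1/2]$, and $\mathsf E\ln|X|\ge-\ln(2e)$.

Consider the policy that uses, in every period, the optimal shares for supply $\boldsymbol r$. Each customer's utility is her static utility multiplied by a convex combination of the variables $\Lambda_{i,t}/r_{i,t}$. Concavity of the logarithm gives $\mathsf E\ln F\ge\ln h(\boldsymbol r)-\ln(2e)$, and so $\mathrm{FAIR}^*\ge h(\boldsymbol r)/(2e)$.

One approximate Eisenberg–Gale solve provides $M\in[h(\boldsymbol r),1.1\,h(\boldsymbol r)]$, and $2.2e<6$. ∎

When the platform observes an underlying jointly Gaussian process with known mean and covariance, the simulator is ordinary Gaussian conditioning.

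## 6 Market Clearance with Hard Budgets

The prices in Theorem 5 refer to budgets that hold in expectation. We now require budgets to hold on every path and let customers make their own purchases. In this section there are finitely many paths, each of positive probability.

**Definition 8** *Given lot prices $p(a)\ge0$, a plan $y_j$ is* affordable *if $\sum_{a\in\mathcal L(\omega)}p(a)y_j(a)\le w_j$ on every path. A* dynamic equilibrium *consists of prices and plans $x_j$ such that $\sum_jx_j(a)=1$ for every lot, and each $x_j$ maximizes $\mathsf E\ln U_j$ among affordable plans.*

**Theorem 9** *Consider supply processes of Section 2 with finitely many paths.*

1. *A dynamic equilibrium exists. If on every path each customer values some lot of period $T$, every equilibrium exhausts all budgets on every path.*
2. *The utilities $\boldsymbol U$ of any equilibrium satisfy $\mathsf E[F(\boldsymbol U^\pi)/F(\boldsymbol U)]\le e$ for every $\pi\in\Pi$.*
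3. *For every $c<e$, some market has an equilibrium that exhausts all budgets and a policy $\pi$ with $F(\boldsymbol U^\pi)\ge cF(\boldsymbol U)$ on every path.*

Part 2 uses a deviation argument, as Brânzei et al. [2017] do for the static trading post. The new difficulty is that a customer does not know in advance what her bundle under $\pi$ will cost. Part 3 adapts the geometrically growing values of Banerjee et al. [2022].

*Proof of Part 1.* Lots that nobody values receive price zero and an arbitrary allocation, and we ignore them. Let customer $j$ choose bids $\beta_j(a)\ge0$ that total at most $w_j$ on every path. For $\tau\in(0,1]$, set $p(a)=\tau+\sum_j\beta_j(a)$.

Holding $p$ fixed, let each customer choose new bids $\beta'_j$ to maximize
$$\exp\mathsf E\ln\sum_{a\in\mathcal L(\omega)}v_j(a)\beta'_j(a)/p(a).$$
This objective is continuous in $(\beta'_j,p)$ and concave in $\beta'_j$, so Kakutani's theorem gives a fixed point. There, the shares $\beta_j/p$ are at most one, so $U_j\le V_j$. Prices are at most $2$.

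Bidding $w_j/N$ on every lot would give customer $j$ at least $w_jV_j/(2N)$ on every path, and at least $w_jv_j(a)/(Np(a))$ on paths through $a$. Optimality therefore keeps every $p(a)$ bounded away from zero, uniformly in $\tau$. A subsequential limit as $\tau\to0$ is an equilibrium.

A lot of period $T$ lies on a single path. A customer who values it and has money left on that path could improve by buying more, which proves the second claim.

*Proof of Part 2.* Order the lots of each path by period and then by type. Let $x^\pi$ be the allocation of $\pi$, and define
$$c_j(a)=\frac1{w_j}\sum_{a'\le a}p(a')x_j^\pi(a'),\qquad y_j(a)=e^{-c_j(a)}x_j^\pi(a).$$
The quantity $c_j(a)$ is known when $a$ arrives, so $y_j$ is a plan. Its cost on any path is $w_j$ times a lower Riemann sum for $\int_0^\infty e^{-c}dc$. It is therefore affordable.

Let $c_j(\omega)$ be the final value of $c_j$ on path $\omega$. Then $U_j^y\ge e^{-c_j(\omega)}U_j^\pi$. Since the market clears and the equilibrium plans are affordable,
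$$\sum_jw_jc_j(\omega)\le\sum_{a\in\mathcal L(\omega)}p(a)\le1.$$
Affordable plans form a convex set, so first-order optimality of $x_j$ gives $\mathsf E[U_j^y/U_j]\le1$. Summing with weights $w_j$ and applying AM–GM,
$$1\ge\mathsf E\sum_jw_je^{-c_j(\omega)}\frac{U_j^\pi}{U_j}\ge\frac1e\,\mathsf E\Big[\frac{F(\boldsymbol U^\pi)}{F(\boldsymbol U)}\Big].$$

*Proof of Part 3.* Take $J=T=n$, equal budgets, and a large number $A$. One unit of one good arrives in each period, and its type depends on the history. Customers retire in uniformly random order, one after each period, and each retirement is revealed at the start of the next period.

An active customer values the good of period $t$ at $A^t$. A customer who retired after period $s<t$ values it at $\kappa_sp_t$, where
$$S_s=\sum_{t\le s}A^t,\qquad\kappa_s=\frac{S_s}{A\sum_{t>s}p_t},$$
and the deterministic prices $p_t>0$ are chosen below. Whatever these prices are, a customer who retires after period $s$ has total value $W_s=(1+1/A)S_s$ if $s<n$, and $W_n=S_n$.

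Put $Q_t=\sum_{s\ge t}1/W_s$. Starting from any $p_n>0$, define the prices backwards by
$$\frac{A^tQ_t}{p_t}=\frac{\kappa_t}{W_t}+\frac{A^{t+1}Q_{t+1}}{p_{t+1}}. \tag{10}$$
This recursion is homogeneous in the prices, so we may scale them to sum to one. The even split then clears the market and exhausts every budget.

To check that it is an equilibrium, fix a customer with random total value $W$. Let $\nu_t$ be her value for good $t$ multiplied by $\mathsf E[1/W\mid\omega^t]/p_t$. While she is active, $\nu_t=A^tQ_t/((n-t+1)p_t)$. After retiring at $s$, she has $\nu_t=\kappa_s/W_s$. An active customer retires after period $t$ with probability $1/(n-t+1)$, so (10) says that $\nu_t$ is a martingale. For any affordable plan $y$,
$$\mathsf E[U^y/W]=\mathsf E\sum_t\nu_tp_ty_t=\mathsf E\Big[\nu_n\sum_tp_ty_t\Big]\le\frac{\mathsf E[\nu_n]}n,$$
with equality for the even split, whose utility is $U=W/n$. Hence $\mathsf E[U^y/U]\le1$, and the even split is optimal by Jensen's inequality.

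Now let $\pi$ divide each good evenly among the active customers. The customer who retires after period $s$ receives at least $A^s/(n-s+1)$, while $W_s\le A^s(A+1)/(A-1)$. On every path,
$$\frac{F(\boldsymbol U^\pi)}{F(\boldsymbol U)}\ge\frac{A-1}{A+1}\cdot\frac n{(n!)^{1/n}},$$
and the right side tends to $e$ as $A,n\to\infty$. ∎

The same market explains our choice of benchmark. An offline allocation can give good $s$ entirely to the customer who retires after period $s$. Any online policy gives her an expected share of at most $1/(n-s+1)$ of it, and all other goods together are worth $O(A^{s-1})$ to her. As $A\to\infty$, Jensen's inequality shows that every online policy loses at least $\frac1n\ln n!-o(1)\ge\ln(J/e)-o(1)$ in expected log Nash welfare against the offline optimum, although the law of supply is known.
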